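# A Short Proof of Robustness in Dynamic Mechanism Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller who runs repeated auctions can raise revenue by linking them, but the optimal way to do so depends on value distributions that he can only estimate. Deng, Lahaie and Mirrokni (2020) showed that, against an impatient strategic buyer, an estimation error $\Delta$ costs only $O(\Delta^{1/3}T)$ revenue over $T$ stages. We give a short, self-contained proof of their theorem. Our seller takes any mechanism designed for the estimates and, at each stage, imitates it at the best history that the buyer's balance can pay for. The revenue analysis is one inequality summed over the stages. It uses no characterization of optimal mechanisms and no assumption on densities.

## 1. Introduction

Online advertising markets sell a long stream of items to the same buyers. A *dynamic* mechanism lets the terms of each sale depend on earlier bids, and it can earn arbitrarily more than a sequence of separate auctions (Papadimitriou et al., 2016). This dependence also makes it fragile. When the seller's prior is slightly wrong, the buyer has a reason to shade her bids, and a small change in one bid may change every later auction.

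The central theorem of Deng et al. (2020, Theorems 4.8 and 4.9) says that the fragility can be repaired. For every $\lambda\in(0,1]$, the seller can build from his estimates an approximately truthful bank account mechanism that loses $O(\lambda T+\sqrt{\Delta/\lambda}\,T)$ against the optimal mechanism for the true distributions.

We reprove this theorem with all of its incentive and participation guarantees. The idea is that *the seller need not follow the history that actually occurred*. In a given mechanism, each history promises the buyer some utility and leads to some expected future welfare. Our seller looks at all histories whose promise is covered by the current balance, and follows one with nearly the largest future welfare. A small rebate keeps the history of the unperturbed bid among his options at the next stage. A perturbation therefore never harms the future, however discontinuous the given mechanism may be.

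### Related Work

The only earlier proof we know is that of Deng et al. (2020). It starts from the reduction to core bank account mechanisms and the dynamic program of Mirrokni et al. (2016). It adds a revenue tracking program and three editing operations. Four backward inductions then give a normal form, a slope bound for the value function, the stability of the optimum, and the robustness of the modified mechanism (their Lemmas 3.5, 3.6, 3.7 and 4.7).

Our Section 3 replaces all of these steps. Its construction accepts any feasible mechanism, optimal or not, so the same lemma handles both a change of prior and the buyer's misreports. We keep two ideas from their proof: topping up the buyer's account to absorb errors, and deterring misreports with a random posted price. We do not revisit their applications to contextual auctions.

**Dynamic Mechanism Design.** Promised utility is a classical state variable (Thomas & Worrall, 1990). The closest precursor of our construction is the symmetrization of Mirrokni et al. (2016, Lemma 3.7). Under an exact prior, they replace histories with *equal* promised utility by one profitable representative. We choose among histories whose promise is *at most* the balance, and observe that this choice tolerates errors. The trade-off between future welfare and a cap on utility also underlies the dynamic program of Ashlagi et al. (2016).

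**Robust Pricing.** Random prices are used against impatient buyers by Amin et al. (2014) and Golrezaei et al. (2019), and within bank account mechanisms by Deng et al. (2019; 2020). Section 4.1 is the argument of the last two papers, with a finite price grid so that best responses exist. For static auctions, black-box robustness is studied by Brustle et al. (2020) and Hart & Nisan (2025). Our upward shift of bids is the familiar static device of lowering prices slightly.

## 2. Preliminaries

A seller (he) offers one item at each stage $t=1,\dots,T$ to a single buyer (she). Her values $v_t\sim F_t$ are independent and lie in $V_t=[0,a_t]$, where $a_t>0$ and $\sum_t a_t=T$. She learns $v_t$ at stage $t$ and bids $b_t\in V_t$. We write $F=(F_1,\dots,F_T)$. A *history* is an element of $V^t=V_1\times\dots\times V_t$.

A mechanism specifies an allocation $x_t(h,b)\in[0,1]$ and a payment $p_t(h,b)\in\mathbb R$ for each $h\in V^{t-1}$ and $b\in V_t$. Mechanisms and strategies are measurable, and future payments are integrable after every history.

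**Estimated Distributions.** Two distributions are *$e$-close* if they have a coupling whose draws differ by at most $e$. The seller knows estimates $\hat F_t$ on $V_t$ and an error bound $\Delta\in[0,1]$.

**Assumption 2.1** (Deng et al., 2019; 2020)**.** *For every $t$, the distributions $F_t$ and $\hat F_t$ are $\Delta a_t$-close.*

**Strategic Buyer.** The buyer discounts by $\gamma\in(0,1)$, which we treat as a constant. Her continuation utility is given by $U_T=0$ and
$$U_{t-1}(h)=\mathbb E_{v\sim F_t}\Big[\max_b\ \big\{v\,x_t(h,b)-p_t(h,b)+\gamma\,U_t(h,b)\big\}\Big].\tag{1}$$
A maximizing bid is a *best response*. A mechanism is *$\eta$-DIC for $F$* if, for every stage, history and value $v_t$, some best response lies within $\eta_t$ of $v_t$.

**Benchmark.** Fix a mechanism and a prior $G$. For $t\ge1$ and $h\in V^t$, the *promised utility* $g_t(h)$ is the expected total utility, over all $T$ stages and without discounting, of a truthful buyer whose first $t$ values are $h$ and whose later values follow $G$. The mechanism is *ex-post individually rational* (IR) if $g_T\ge0$ everywhere. It is *dynamically incentive-compatible* for $G$ if, for all $t,h,v,w$,
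$$g_t(h,v)\ge g_t(h,w)+(v-w)\,x_t(h,w).\tag{DIC}$$
We call a mechanism $M$ with both properties *feasible for $G$*. Let $\mathrm{Rev}(M,G)$ be its expected revenue under truthful bids, and let $\mathrm{OPT}(G)\in[0,T]$ be the supremum of this revenue over feasible $M$.

The only outside result we use is the lemma of Myerson (1981). For $x:[0,a]\to[0,1]$, it says that $g(v)\ge g(w)+(v-w)x(w)$ holds for all $v,w$ if and only if $x$ is nondecreasing and $g(v)=g(0)+\int_0^v x$.

### 2.1. Bank Account Mechanism

**Definition 2.2** (Mirrokni et al., 2018; Deng et al., 2020)**.** *A bank account mechanism keeps a balance $\xi\ge0$, initially $0$. At stage $t$, the allocation, the payment and the new balance $\xi'$ depend only on $\xi$ and the bid $b$. Write $u_t(\xi,b)=b\,x_t(\xi,b)-p_t(\xi,b)$. The mechanism is*

*(1) stage-IC if always $u_t(\xi,v)\ge u_t(\xi,b)+(v-b)\,x_t(\xi,b)$;*

*(2) BU if always $0\le\xi'\le\xi+u_t(\xi,b)$;*

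*(3) $\delta$-BI for $G$ if $\mathbb E_{v\sim G_t}[u_t(\xi,v)]$ stays in an interval of length $\delta_t$ as $\xi$ varies, and BI if this holds with all $\delta_t=0$.*

*It is finite if, for each $t$ and $\xi$, the bids produce only finitely many triples of allocation, payment and new balance.*

Summing BU over the stages gives ex-post IR. Under BI, $g_t(h,w)$ equals $u_t(\xi,w)$ plus terms that do not depend on $w$, so stage-IC gives (DIC). Hence a mechanism that is stage-IC, BU and BI for $G$ is feasible for $G$. In particular, $\mathrm{OPT}(F)$ is at least the benchmark of Deng et al. (2020), which is the revenue of the optimal bank account mechanism $B^*(F)$.

## 3. Imitation Mechanism

This section turns any feasible mechanism into a bank account mechanism whose revenue survives small perturbations of the bids. The proofs are in Appendix A.

Fix a mechanism $M$ that is feasible for a prior $G$, and tolerances $e_t>0$ such that $G_t$ and $\hat F_t$ are $e_t$-close.

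### 3.1. Affordable Histories

For $h\in V^t$, let $W_t(h)$ be the expected welfare of $M$ in stages $t+1,\dots,T$ after $h$, under truthful bids drawn from $G$. Let $c_1\ge0$ be the buyer's expected total utility in $M$. Put $c_t=0$ for $t>1$, and $g_0=0$ at the empty history. Then
$$\mathrm{Rev}(M,G)=W_0-\sum_t c_t,\qquad \mathbb E_{w\sim G_t}[g_t(h,w)]=g_{t-1}(h)+c_t .$$

Given $h\in V^{t-1}$, write $x(z)=x_t(h,\min\{z,a_t\})$ and $J(z)=\int_0^z x$. By Myerson's lemma and ex-post IR, $x$ is nondecreasing and, for $w\in V_t$,
$$0\le g_t(h,w)=g_{t-1}(h)+d(w),\quad\text{where } d(w)=c_t+J(w)-\mathbb E_{G_t}[J].\tag{2}$$

Call $h\in V^t$ *affordable* at balance $\xi$ if $g_t(h)\le\xi$, and define
$$\Phi_t(\xi)=\sup\{W_t(h): h\in V^t\text{ is affordable at }\xi\}.$$

**Definition 3.1** (Imitation Mechanism)**.** *At stage $t$ with balance $\xi$, the seller acts as follows. Here $\underline b$ is the bid $b$ rounded down to a multiple of $e_t$.*

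*(1) Before seeing the bid, he picks an affordable $h\in V^{t-1}$, depending only on $t$ and $\xi$, with $W_{t-1}(h)\ge\Phi_{t-1}(\xi)-e_t$. Let $x$ be its allocation rule as above. If no history is affordable, he takes $x=0$.*

*(2) He allocates with probability $y(b)=x(\underline b+2e_t)$.*

*(3) He charges $q(b)=b\,y(b)-u(b)$, where $I(b)=\int_0^b y$ and*
$$u(b)=c_t+5e_t+I(b)-\mathbb E_{\hat F_t}[I].$$

*(4) He sets the balance to $\xi'=\xi+u(\underline b)$.*

The term $5e_t$ is the rebate. The rounding serves only to make the mechanism finite.

### 3.2. Revenue of the Imitation Mechanism

The next lemma says that a bid $b$ is almost as good for the seller as any nearby report $w$ would have been in $M$.

**Lemma 3.2.** *Suppose that the seller picks $h$ at stage $t$, and let $b,w\in V_t$ satisfy $|b-w|\le e_t$. After the bid $b$, the history $(h,w)$ is affordable, and*
$$q(b)\ge w\,x(w)-d(w)-10e_t.$$

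The seller does not need to know $w$. Since $(h,w)$ is affordable, $\Phi_t(\xi')\ge W_t(h,w)$ holds by definition. Summing over the stages gives the revenue bound.

**Lemma 3.3.** *The imitation mechanism is finite, stage-IC, BU, and BI for $\hat F$. Suppose that the bids $b_t$ are coupled with variables $w_t\sim G_t$ so that $|b_t-w_t|\le e_t$ and $w_t$ is independent of $(b_1,\dots,b_{t-1})$. Then its expected revenue is at least*
$$\mathrm{Rev}(M,G)-11\sum_t e_t.$$

### 3.3. Changing the Prior

Taking $G=F$ and drawing the bids from $\hat F$ shows that the optimum is stable.

**Corollary 3.4.** *Under Assumption 2.1, $\mathrm{OPT}(\hat F)\ge\mathrm{OPT}(F)-11\Delta T$.*

## 4. Robust Bank Account Mechanism

It remains to keep a strategic buyer's bids close to her values. The proofs are in Appendix B. Fix $\lambda\in(0,1]$ and set
$$A_t=\sum_{s=t+1}^T\gamma^{s-t}a_s,\qquad \eta_t=\sqrt{\frac{2a_t\Delta}{\lambda}\,A_t},\qquad \mu=\frac{8\lambda}{1+8\lambda}.$$
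Choose an integer $N\ge2/\lambda$ such that $2a_t/N\le\eta_t$ whenever $\eta_t>0$.

### 4.1. Bounding Misreports

**Definition 4.1** (Mixed Mechanism)**.** *Given a bank account mechanism $B$, the mechanism $\bar B$ runs $B$ on the buyer's bids and keeps $1-\mu$ times the balance of $B$ as its own balance. Its allocation and payment are $1-\mu$ times those of $B$, plus $\mu$ times the expected allocation and payment of a random posted price. The price is uniform on $\{ka_t/N:1\le k\le N\}$, and a sale occurs when the bid is at least the price.*

The balance barely affects the buyer's expected future utility, so a lie gains her little later. The posted price makes her pay for it now, by an amount quadratic in its size.

**Lemma 4.2.** *Let $B$ be finite, stage-IC, BU, and BI for $\hat F$. Under Assumption 2.1, $\bar B$ is stage-IC, BU and ex-post IR. For $F$, it is $\delta$-BI with $\delta_t=2\Delta a_t$ and $\eta$-DIC. Every best response satisfies $|b_t-v_t|\le\eta_t+\lambda a_t$.*

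### 4.2. Final Mechanism

Take any $M$ that is feasible for $\hat F$ and has $\mathrm{Rev}(M,\hat F)\ge\mathrm{OPT}(\hat F)-\lambda T$. Let $B$ be its imitation mechanism with
$$G=\hat F,\qquad e_t=(\Delta+\lambda)a_t+\eta_t,$$
and let $\bar B$ be the mixed mechanism. This construction does not use $F$.

**Theorem 4.3** (cf. Deng et al., 2020, Theorems 4.8 and 4.9)**.** *For every $F$ satisfying Assumption 2.1, the bank account mechanism $\bar B$ is stage-IC, BU, ex-post IR, $\delta$-BI with $\delta_t=2\Delta a_t$, and $\eta$-DIC. Against every best-responding buyer, its expected revenue is at least*
$$\mathrm{OPT}(F)-\left(20\lambda+22\Delta+11\sqrt{\frac{2\gamma}{1-\gamma}\cdot\frac{\Delta}{\lambda}}\right)T.$$
*The loss is thus $O(\lambda T+\sqrt{\Delta/\lambda}\,T)$. For $\Delta>0$ and $\lambda=\Delta^{1/3}$, it is $O(\Delta^{1/3}T)$.*

These are the guarantees of the original theorem, with the same $\delta_t$ and $\eta_t$. The original also assumes that $F_t$ has density at most $c_f/a_t$, and its constant depends on $c_f$. Here $F_t$ may have atoms. Our mechanism differs from theirs; Appendix C, which is not needed for Theorem 4.3, recovers the revenue bound for their mechanism too.

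## 5. Conclusion

Robustness does not depend on the structure of the optimal dynamic mechanism. It follows from letting the seller switch to any history that the balance covers. We make no claim about the time needed to find such a history in an arbitrary mechanism.

The imitation step loses revenue only linearly in the perturbation. The exponent $1/3$ comes entirely from deterring misreports, and we leave open whether it can be improved.

# Appendix

## A. Omitted Proofs of Section 3

### A.1. Proof of Lemma 3.2

*Proof.* Write $e=e_t$. Integrating $x(z)\le y(z)\le x(z+2e)$ gives $J(b)\le I(b)\le J(b+2e)$. Since $J$ is 1-Lipschitz,
$$-e\le I(b)-J(w)\le3e\qquad\text{whenever }|b-w|\le e.$$
Averaging this over the coupling of $\hat F_t$ and $G_t$ shows that $\mathbb E_{\hat F_t}[I]-\mathbb E_{G_t}[J]$ also lies in $[-e,3e]$. Subtracting the two and adding the rebate $5e$, we get
$$d(w)+e\le u(b)\le d(w)+9e.\tag{3}$$

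As $u$ is 1-Lipschitz, the lower bound gives $u(\underline b)\ge d(w)$. Hence $\xi'\ge g_{t-1}(h)+d(w)=g_t(h,w)$ by (2), so $(h,w)$ is affordable.

Finally, $\underline b+2e\ge w$, so $b\,y(b)\ge b\,x(w)\ge w\,x(w)-e$. Subtracting the upper bound in (3) gives the bound on $q(b)$. □

### A.2. Proof of Lemma 3.3

*Proof.* The rule $y$ is nondecreasing and $u(b)=u(0)+\int_0^b y$, so the mechanism is stage-IC. It is BI for $\hat F$ because $\mathbb E_{\hat F_t}[u]=c_t+5e_t$. We have $y(b)=y(\underline b)$ and $q(b)=q(\underline b)$, so the outcome depends on the bid only through $\underline b$, and the mechanism is finite.

For BU, the upper bound follows from $u(\underline b)\le u(b)$. If a history $h$ is picked, Lemma 3.2 with $w=b$ gives $\xi'\ge g_t(h,b)\ge0$. Otherwise $\xi'=\xi+c_t+5e_t\ge0$. The second case never arises in play: the empty history is affordable at balance $0$, and afterwards $(h,b)$ is.

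Let $\xi_t$ be the balance after stage $t$, which takes finitely many values, and let $q_t$ be the payment at stage $t$. Condition on $\xi_{t-1}$. This fixes $h$, while $w_t$ still has law $G_t$. By Lemma 3.2,
$$q_t+\Phi_t(\xi_t)\ \ge\ w_t\,x(w_t)+W_t(h,w_t)-d(w_t)-10e_t.$$
The right side has conditional mean $W_{t-1}(h)-c_t-10e_t$. By the choice of $h$,
$$\mathbb E\big[q_t+\Phi_t(\xi_t)\big]\ \ge\ \mathbb E\big[\Phi_{t-1}(\xi_{t-1})\big]-c_t-11e_t.$$
Sum over $t$, and use $\Phi_T(\xi_T)=0$, $\Phi_0(0)=W_0$ and $W_0-\sum_tc_t=\mathrm{Rev}(M,G)$. □

### A.3. Proof of Corollary 3.4

*Proof.* Let $M$ be feasible for $G=F$, and take any $e_t>\Delta a_t$. By Lemma 3.3 and Section 2.1, the imitation mechanism is feasible for $\hat F$. Draw the pairs $(v_t,\hat v_t)$ from the couplings of Assumption 2.1, independently across stages. Lemma 3.3 with $b_t=\hat v_t$ and $w_t=v_t$ gives
$$\mathrm{OPT}(\hat F)\ge\mathrm{Rev}(M,F)-11\sum_te_t.$$
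Let $e_t\downarrow\Delta a_t$ and take the supremum over $M$. □

## B. Omitted Proofs of Section 4

### B.1. Proof of Lemma 4.2

*Proof.* A posted price is truthful and gives nonnegative utility. So $\bar B$ inherits stage-IC and BU, and is therefore ex-post IR. It is also finite, so the maxima in (1) are attained.

Truthful stage utility in $B$ is 1-Lipschitz in the value, by stage-IC. Its mean under $F_t$ is thus within $\Delta a_t$ of its mean under $\hat F_t$, which does not depend on the balance. The posted price ignores the balance. Hence $\bar B$ is $\delta$-BI for $F$, even with $\delta_t=2(1-\mu)\Delta a_t$.

*Future gain from a lie.* Let $\omega_t=\sup U_t-\inf U_t$. By stage-IC, the maximum in (1) equals the truthful stage utility plus a number between $\gamma\inf U_t$ and $\gamma\sup U_t$. So $\omega_{t-1}\le2(1-\mu)\Delta a_t+\gamma\omega_t$, with $\omega_T=0$. Since $\mu=8\lambda(1-\mu)$, a lie at stage $t$ gains at most
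$$\gamma\omega_t\le2(1-\mu)\Delta A_t=\frac{\mu\,\eta_t^2}{8a_t}.$$

*Present cost of a lie.* Suppose that $m=|b-v|\ge2a_t/N$. The lie changes the outcome at each price $r\in(\min\{b,v\},\max\{b,v\}]$, and there it costs the buyer $|r-v|$. The half of this interval farther from $v$ contains at least $\lfloor mN/(2a_t)\rfloor\ge mN/(4a_t)$ grid prices. Each has probability $1/N$ and costs at least $m/2$. Since $B$ is stage-IC, the lie lowers stage utility in $\bar B$ by at least $\mu m^2/(8a_t)$.

Comparing gain and cost, every best response has $m\le\max\{\eta_t,2a_t/N\}\le\eta_t+\lambda a_t$. If $\eta_t>0$, the choice of $N$ gives $m\le\eta_t$. If $\eta_t=0$, then $\omega_t=0$ and the truthful bid is a best response. So $\bar B$ is $\eta$-DIC. □

### B.2. Proof of Theorem 4.3

*Proof.* Lemmas 3.3 and 4.2 give every claim except the revenue bound.

Draw the coupled pairs $(v_t,\hat v_t)$ independently across stages. The buyer's bids before stage $t$ depend only on her earlier values and her private randomness, so they are independent of $\hat v_t$. By Lemma 4.2, $|b_t-\hat v_t|\le e_t$. Lemma 3.3 with $w_t=\hat v_t$, the choice of $M$, and Corollary 3.4 show that $B$ collects at least $\mathrm{OPT}(F)-L$ in expectation on these bids, where
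$$L=11\sum_te_t+\lambda T+11\Delta T=12\lambda T+22\Delta T+11\sum_t\eta_t.$$
The posted price earns a nonnegative amount. As $\mu\le8\lambda$ and $\mathrm{OPT}(F)\le T$, the revenue of $\bar B$ is at least
$$(1-\mu)(\mathrm{OPT}(F)-L)\ge\mathrm{OPT}(F)-8\lambda T-L.$$
Finally, $\sum_tA_t\le\gamma T/(1-\gamma)$, so the Cauchy–Schwarz inequality gives
$$\sum_t\eta_t\le\sqrt{\frac{2\Delta}{\lambda}\Big(\sum_ta_t\Big)\Big(\sum_tA_t\Big)}\le T\sqrt{\frac{2\gamma}{1-\gamma}\cdot\frac\Delta\lambda}.$$
The asymptotic form follows from $\Delta\le\sqrt{\Delta/\lambda}$. □

## C. The Original Mechanism

Theorem 4.9 of Deng et al. (2020) is phrased for one particular mechanism. For completeness we bound its revenue too, combining Corollary 3.4 with a condensed form of the argument behind their Lemmas 3.6 and 4.7. In this appendix only, we assume as they do that $F_t$ has density at most $c_f/a_t$, and that the maxima defining the mechanism and the best responses are attained.

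**The mechanism.** Let $\Psi_t(\xi)$ be their value function $\phi_t(\xi;\hat F)$ plus $\xi$. Their program then reads $\Psi_T=0$ and
$$\Psi_{t-1}(\xi)=\max_x\ \mathbb E_{w\sim\hat F_t}\Big[w\,x(w)+\Psi_t\big(\xi+J(w)-\mathbb E_{\hat F_t}[J]\big)\Big].$$
The maximum is over nondecreasing $x:V_t\to[0,1]$ whose integral $J$ satisfies $\mathbb E_{\hat F_t}[J]\le\xi$.

The state starts at a maximizer $\xi_0\ge0$ of $\Psi_0(\xi)-\xi$. Stage $t$ allocates by the maximizer $x_t$ at $\xi_{t-1}$, with integral $J_t$, and moves to
$$\xi_t=\xi_{t-1}+J_t(b_t)-\mathbb E_{\hat F_t}[J_t]+e_t\ \ge0.$$
The balance is $\xi_t$ minus its infimum over all bid sequences. The payment is $b_tx_t(b_t)$ minus the change in balance. This mechanism is stage-IC and BI for $\hat F$, and it collects at least $\sum_tb_tx_t(b_t)-\xi_T$.

It is then mixed, with weight $\lambda$, with a uniform price on $V_t$. A lie of size $m$ now costs at least $\lambda m^2/(2a_t)$ and, as in B.1, gains at most $2\Delta A_t$. So $|b_t-v_t|\le\sqrt2\,\eta_t$. This is the bound in their Lemma 4.5 and Claim D.1, and the corresponding shift is $e_t=\Delta a_t+\sqrt2\,\eta_t$.

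**Its revenue.** By induction, each $\Psi_t$ is nondecreasing, because a larger $\xi$ relaxes the constraint and raises the next state. By (2), the allocation rules of any mechanism feasible for $\hat F$ are admissible in the program started at $\xi=c_1$, with states $g_t(h)$. Hence $\Psi_0(\xi_0)-\xi_0\ge\mathrm{OPT}(\hat F)$.

Since $|b_t-\hat v_t|\le e_t$, the state $\xi_t$ exceeds $\xi_{t-1}+J_t(\hat v_t)-\mathbb E_{\hat F_t}[J_t]$ by an amount in $[0,2e_t]$. Telescoping $\xi_t$, and telescoping $\Psi_t(\xi_t)$ as in A.2, we get
$$\mathbb E[\xi_T]\le\xi_0+2\sum_te_t,\qquad \mathbb E\sum_t\hat v_t\,x_t(\hat v_t)\ge\Psi_0(\xi_0).$$
Extend $x_t$ to $\mathbb R$ by its endpoint values. Then
$$\hat v_tx_t(\hat v_t)-b_tx_t(b_t)\le e_t+a_t\big(x_t(v_t+e_t)-x_t(v_t-e_t)\big).$$
The difference in parentheses is nonnegative and, as a function of $v_t$, integrates over $\mathbb R$ to at most $2e_t$. By the density bound, the right side has mean at most $(1+2c_f)e_t$.

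The expected payments before mixing are therefore at least $\mathrm{OPT}(\hat F)-(3+2c_f)\sum_te_t$. Mixing loses at most a further $\lambda T$ from this bound. Corollary 3.4 and the estimate of $\sum_t\eta_t$ in B.2 give revenue at least $\mathrm{OPT}(F)-O(\lambda T+\sqrt{\Delta/\lambda}\,T)$. □
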